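\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{An Elementary Proof of the Flatness of the\\
Generic Under-Actuated Unmanned Surface Vessel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klotz and Vassiliou used symmetry reduction and computer algebra to show that the generic under-actuated unmanned surface vessel is dynamic feedback linearizable, with a dynamic extension of order 6. We prove their theorem by a short hand calculation. Once the heading is prescribed, the rest of the model is linear, and one $2\times2$ determinant controls both the linearization and the flat parametrization. The proof covers all parameter values for which the model is defined. As in the original result, the linearization holds off an explicit hypersurface of the extended state space.
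\end{abstract}

\section{Introduction}\label{sec:intro}

Planning and tracking for a nonlinear control system become linear problems wherever feedback turns the system into chains of integrators. For a surface vessel with a surge force and a yaw moment, but no side thruster, the existence of such a feedback was settled only recently. In 2025 the model was still being described as not flat \cite{DDJF}.

The generic unmanned surface vessel (gUSV) is the horizontal plane model \cite{Fossen,KV}
\begin{equation}\label{usv}
\begin{aligned}
\dot x&=u\cos\theta-v\sin\theta, &\qquad \dot u&=\frac{1}{\gamma_1}vr-\beta_1u+u_1,\\
\dot y&=u\sin\theta+v\cos\theta, & \dot v&=-\gamma_1ur-\beta_2v,\\
\dot\theta&=r, & \dot r&=\gamma_2uv-\beta_3r+u_2.
\end{aligned}
\end{equation}
Its states are the position $(x,y)$, the heading $\theta$, and the surge, sway and yaw velocities $u,v,r$. Its inputs are $u_1,u_2$. The five parameters may be any real numbers with $\gamma_1\neq0$, a condition without which \eqref{usv} is undefined.

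The hovercraft, for which $\gamma_1=1$ and $\gamma_2=0$, has flat outputs $[x,y]$ \cite{SR}. The case $\gamma_2\neq0$ was resolved by Klotz and Vassiliou \cite[Theorem 1]{KV}. They form the quotient of \eqref{usv} by a three-dimensional symmetry group, construct the associated contact sub-connection, and prolong it according to the theory of \cite{CKV}. Static feedback linearizability of the prolonged system is then a separate computation, and the flat outputs and flat parametrization are obtained in \texttt{Maple}. The model also appears in Hartl's dissertation \cite[Example 7.15]{Hartl}, where general algorithms for finding and completing flat output candidates single out the heading as a component of a flat output.\footnote{We have seen only part of that example, so our detailed comparisons are with \cite{KV}.}

In this paper we write down the linearizing transformation and invert it directly. This takes one change of variables, one differentiation rule and one $2\times2$ determinant. No symmetry reduction, involutivity test or integration of a distribution is needed, and no outside result is invoked.

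The compensator, and up to a constant factor the flat outputs, are those of \cite{KV}; our contribution is the proof. Its ingredients are classical. Body-frame position coordinates were used for this vessel by Pettersen and Egeland \cite{PE}. Treating the yaw rate as a coefficient in a linear time-varying system is the basis of the tracking design of Lefeber, Pettersen and Nijmeijer \cite{LPN}. The elimination in Section~\ref{sec:dfl} is a two-dimensional instance of the reduction of such systems to phase-variable form \cite{Silverman}.

\subsection{Differential flatness}\label{sec:flat}

A control system is \emph{flat} \cite{FLMR} if its trajectories can be parametrized, without integration, by freely chosen \emph{flat outputs}. These are functions of the states, the inputs and finitely many input derivatives, from whose own derivatives the states and inputs can be recovered. The recovery formulas are called a \emph{flat parametrization}. As usual, a singular set is excluded.

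The \emph{dynamic extensions} considered here consist of an invertible static feedback followed by the addition of integrators to an input. A system is \emph{dynamic feedback linearizable} if such an extension is carried, on a dense open set of states, to a Brunovsky normal form (decoupled chains of integrators) by a change of state coordinates and an invertible static feedback. In keeping with the usage of \cite{KV}, the \emph{order} of the extension is the length of the longest chain. The extension of order 6 in \cite{KV} has four added integrators, and chains of lengths 4 and 6.

\section{Linear Structure of the Generic USV}\label{sec:linear}

From now on we abbreviate $\gamma=\gamma_1$ and $\beta=\beta_2$. We first give the heading its own chain of integrators. Replace the input $u_2$ by
\begin{equation}\label{feedback}
r_1=\gamma_2uv-\beta_3r+u_2
\end{equation}
and add four integrators, so that
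\begin{equation}\label{chain}
\dot\theta=r,\quad \dot r=r_1,\quad \dot r_1=r_2,\quad \dot r_2=r_3,\quad \dot r_3=r_4,\quad \dot r_4=r_5.
\end{equation}
The extended system has state space $\R^{10}$ and inputs $u_1,r_5$. Every smooth trajectory of \eqref{usv} lifts to exactly one of its trajectories. Dots will denote derivatives along the extended system.

Next we replace $x,y,v$ by
\begin{equation}\label{coords}
p=x\cos\theta+y\sin\theta,\qquad q=y\cos\theta-x\sin\theta,\qquad m=v+\gamma rp,
\end{equation}
which is a global change of coordinates. From \eqref{usv} we have $\dot p=u+rq$ and $\dot q=v-rp$. The variable $m$ is chosen so that $u$ cancels from its derivative:
\[
\dot m=(-\gamma ur-\beta v)+\gamma r_1p+\gamma r(u+rq)=-\beta v+\gamma r^2q+\gamma r_1p.
\]
Substituting $v=m-\gamma rp$, we find that the extended system consists of \eqref{chain} and
\begin{equation}\label{linear}
\begin{aligned}
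\dot m&=-\beta m+\gamma r^2q+bp, &\qquad \dot p&=rq+u,\\
\dot q&=m-ap, & \dot u&=\gamma^{-1}rm-r^2p-\beta_1u+u_1,
\end{aligned}
\end{equation}
where
\[
a=(1+\gamma)r,\qquad b=\gamma(r_1+\beta r).
\]
The right-hand sides of \eqref{linear} are linear in $m,q,p,u,u_1$. The input $u_1$ drives $u$, which drives $p$, which drives the pair $(m,q)$. It remains to find a combination of $m$ and $q$ whose derivative does not involve $p$.

\section{Dynamic Feedback Linearization via Elimination}\label{sec:dfl}

For polynomials $A,B$ in $r,r_1,\dots,r_4$, the equations for $\dot m$ and $\dot q$ give
\begin{equation}\label{rule}
\frac{d}{dt}(Am+Bq)=(\dot A-\beta A+B)\,m+(\dot B+\gamma r^2A)\,q+(bA-aB)\,p.
\end{equation}
The last term vanishes for $(A,B)=(a,b)$. We therefore set
\begin{equation}\label{z}
z=am+bq,
\end{equation}
and obtain $\dot z=cm+dq$, with
\[
c=(1+2\gamma)r_1-\beta r,\qquad d=\gamma\big(r_2+\beta r_1+(1+\gamma)r^3\big).
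\]
Applying \eqref{rule} to $(A,B)=(c,d)$ gives $\ddot z=em+fq-\Delta p$, where
\[
e=\dot c-\beta c+d,\qquad f=\dot d+\gamma r^2c,
\]
and
\begin{equation}\label{Delta}
\Delta=ad-bc=\gamma\Big((1+\gamma)rr_2-(1+2\gamma)r_1^2+(1-\gamma)\beta rr_1+\beta^2r^2+(1+\gamma)^2r^4\Big).
\end{equation}
Since $\gamma\ne0$, the coefficients of $rr_2$ and $r_1^2$ cannot both vanish. Hence $\Delta$ is a nonzero polynomial, and
\[
\Omega=\{\Delta\neq0\}\subset\R^{10}
\]
is open and dense.

Now differentiate twice more. By \eqref{linear}, $u$ enters $z^{(3)}$ only through the term $-\Delta\dot p$, and then $u_1$ enters $z^{(4)}$ only through $-\Delta\dot u$. Thus
\begin{equation}\label{matrix}
\begin{pmatrix}z\\ \dot z\\ \ddot z\\ z^{(3)}\\ z^{(4)}\end{pmatrix}
=
\begin{pmatrix}
a&b&0&0&0\\
c&d&0&0&0\\
e&f&-\Delta&0&0\\
*&*&*&-\Delta&0\\
*&*&*&*&-\Delta
\end{pmatrix}
\begin{pmatrix}m\\ q\\ p\\ u\\ u_1\end{pmatrix}.
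\end{equation}
The entries of row $k$ are polynomials in $r,r_1,\dots,r_k$, because this holds for $k=1$ and each differentiation raises the index by at most one. In particular $z,\dot z,\ddot z,z^{(3)}$ are functions of the extended state alone. The map
\[
\Phi:(\theta,r,r_1,\dots,r_4;\ m,q,p,u)\longmapsto(\theta,r,r_1,\dots,r_4;\ z,\dot z,\ddot z,z^{(3)})
\]
fixes the first six coordinates and is linear in the last four, with determinant $\Delta^3$. As $\Delta$ depends only on the fixed coordinates, $\Phi$ is a diffeomorphism of $\Omega$ onto $\Omega$. By the last row of \eqref{matrix},
\[
(u_1,r_5)\longmapsto(w_1,w_2):=(z^{(4)},r_5)
\]
is an invertible static feedback on $\Omega$. In the new states and inputs the system reads
\begin{equation}\label{brunovsky}
z^{(4)}=w_1,\qquad \theta^{(6)}=w_2.
\end{equation}
This completes the proof of the following result.

\begin{theorem}\label{main}
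For all real $\gamma_1,\gamma_2,\beta_1,\beta_2,\beta_3$ with $\gamma_1\neq0$, the gUSV \eqref{usv} is dynamic feedback linearizable, with dynamic extension of order 6. More precisely, on the whole of the dense open set $\Omega=\{\Delta\neq0\}$, the extension \eqref{feedback}--\eqref{chain} is static feedback equivalent to the Brunovsky normal form \eqref{brunovsky}, with one chain of length 4 and one of length 6.
\end{theorem}

Theorem 1 of \cite{KV} is the case $\gamma_2\neq0$. The parameter $\gamma_2$ plays no role in our argument, since \eqref{feedback} removes it at the outset. The linearity of \eqref{linear} also accounts for the scaling symmetry on which \cite{KV} relies: that symmetry multiplies $m,q,p,u,u_1$ by a common constant and fixes $\theta,r,r_1$.

\section{Flat Parametrization of the Generic USV}\label{sec:param}

By \eqref{feedback}, \eqref{coords} and \eqref{z},
\begin{equation}\label{output}
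z=(1+\gamma)r\,(v+\gamma rp)+\gamma(r_1+\beta r)\,q
\end{equation}
is a function of the states of \eqref{usv} and of $u_2$. Given a function $\theta(t)$, we evaluate $a,b,c,d,e,f,\Delta$ at $r=\dot\theta$ and $r_j=\theta^{(j+1)}$.

\begin{corollary}\label{param}
Let $\gamma_1\neq0$. Then $[z,\theta]$ are flat outputs of \eqref{usv} where $\Delta\neq0$. The smooth trajectories along which $\Delta$ does not vanish correspond bijectively to the pairs of smooth functions $z(t),\theta(t)$ with the same property. The correspondence is obtained by computing
\begin{equation}\label{mqp}
m=\frac{dz-b\dot z}{\Delta},\qquad q=\frac{a\dot z-cz}{\Delta},\qquad p=\frac{em+fq-\ddot z}{\Delta},
\end{equation}
and then
\begin{equation}\label{rest}
\begin{aligned}
x&=p\cos\theta-q\sin\theta, &\quad u&=\dot p-rq, &\quad u_1&=\dot u-\gamma^{-1}vr+\beta_1u,\\
y&=p\sin\theta+q\cos\theta, & v&=m-\gamma rp, & u_2&=\dot r-\gamma_2uv+\beta_3r.
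\end{aligned}
\end{equation}
\end{corollary}

\begin{proof}
Smooth trajectories of \eqref{brunovsky} correspond bijectively to pairs of smooth functions $z(t),\theta(t)$, so the bijection follows from Theorem~\ref{main}. Solving the first three rows of \eqref{matrix} gives \eqref{mqp}. The formulas \eqref{rest} are rearrangements of \eqref{usv}, \eqref{coords} and $\dot p=u+rq$.
\end{proof}

The singular set is the one found in \cite{KV}. Indeed, for $\gamma\neq-1$ their first flat output is $z/(1+\gamma)$, provided that the factor $(x+\mathrm{i}y)e^{\mathrm{i}\theta}$ in their equation (13) is read as $(x+\mathrm{i}y)e^{-\mathrm{i}\theta}=p+\mathrm{i}q$. The matrix in \eqref{matrix} has determinant $-\Delta^4$. Dividing its five rows by $1+\gamma$ gives, up to sign, their computed Jacobian $\Delta^4/(1+\gamma)^5$.

Motion at constant heading lies in the singular set, which reflects the fact that the sway then obeys $\dot v=-\beta v$ whatever the surge force. By contrast, a turn at a constant rate $r\neq0$ has $\Delta=\gamma r^2\big(\beta^2+(1+\gamma)^2r^2\big)$, so it is regular whenever $\beta\neq0$.

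Finally, the value $\gamma=-1$, which is treated separately in \cite{KV}, needs no special treatment in Theorem~\ref{main}. The shorter extension noted there can also be read from \eqref{linear}. In this case $a=0$, so $\dot q=m$, and $\ddot q,q^{(3)},q^{(4)}$ introduce $p,u,u_1$ in turn, each with coefficient $b$. These derivatives involve no $r_j$ beyond $r_1,r_2,r_3$ respectively. Where $b\neq0$, two added integrators therefore suffice, and the outputs $[q,\theta]$ give two chains of length 4.

\end{document}
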